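# One Table Beyond Decomposability: Exponential Moves and NP-Hard Initialization on Five-State Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the exactly observed tables of a collective graphical model are decomposable, a consistent configuration is easy to construct, and moves of degree at most two connect all such configurations. We show that one additional $3\times3$ table can destroy both properties. In our examples the observations are the transition tables along a chain of $N$ variables with at most five states each, together with the table of the two end variables. Every Markov basis then has degree at least $2^{\lfloor N/17\rfloor}$, which is optimal up to the constant in the exponent. For observations of the same form, with counts written in binary, it is NP-complete to decide whether a consistent configuration exists. Both results hold with all observed counts positive. If either end variable is binary, network flow methods suffice.

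## 1 Introduction

A study that follows a population through time will often release only its transition counts. Inference from such data requires a way to explore the populations that agree with the released tables. Sheldon and Dietterich [1] give one for collective graphical models. Their Gibbs sampler builds an initial configuration of clique tables by a sequence of joins, and then applies moves of degree one or two. For exact observations, both steps assume that the observed tables form a decomposable collection, as transition tables do.

Suppose the study releases one more table, which cross-classifies the first and last dates. The observations now form a cycle. The model still has a junction tree with three variables per clique, so the clique tables remain small. For binary variables, moves of degree four suffice at every cycle length [4]. One might therefore expect the method to extend to cycles whenever the number of states is bounded.

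We show that this fails with five states. The required moves grow exponentially with the length of the cycle (Theorem 1). In a population of size $M$, a single move may have to replace $\Omega(M/\log^2 M)$ individuals. Initialization becomes NP-hard when counts are written in binary (Theorem 2).

These are worst-case results for exact observations. Our observed counts are positive, but they lie on the boundary of the cone of feasible margins, and we make no claim about typical or noisy data. We leave open the cases of three and four states.

**Related work.** Markov bases were introduced by Diaconis and Sturmfels [2], and Dobra [3] showed that degree two suffices for decomposable collections. Develin and Sullivant [4] proved the degree-four bound for binary cycles. Král', Norine and Pangrác [5] extended it to binary models on graphs with no $K_4$ minor. Kahle, Rauh and Sullivant [6] study when positive margins make degree-two moves sufficient, and give both positive results and counterexamples.

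The earlier lower bounds for cycles that we know of let the number of states grow. A four-cycle with $L$ states needs degree at least $L$ [7]. Consistency of the three pair tables of a triangle is NP-complete [8], as is consistency for every fixed non-decomposable collection [9]. The closest work is that of De Loera and Onn [10, 11]. For a triangle with one ternary variable and two unbounded domains, they prove NP-completeness and show that Markov bases are arbitrarily complicated. In our examples every observed table has at most 25 entries and every clique table has at most 75.

The construction borrows several known ideas. Lemma 1 is an instance of the length-function certificate for multicommodity flows [12]. Embedding the nodes of a directed network in a polyhedron to study such certificates appears in work of Hirai and Koichi [13]. Itai [14] encodes linear equations in multicommodity flows, and the encoding of satisfiability by incongruences goes back to Stockmeyer and Meyer [15]. Our contribution is a way to carry out the required arithmetic with only five nodes in each layer of the network.

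## 2 Problem setup

Consider variables $X_0,\dots,X_T$, and let $N=T+1\ge3$. A *population* of size $M$ is a non-negative integer table on all the variables, with total $M$. Write $\mathbf n_A$ for its margin on the set $A$. The observed sets and the cliques are
$$\mathcal D=\{\{0,1\},\{1,2\},\dots,\{T-1,T\},\{0,T\}\},\qquad \mathcal C=\{\{0,t,t+1\}:1\le t<T\}.$$
Both $\mathcal C$ and $\mathcal D\setminus\{\{0,T\}\}$ are decomposable.

A *configuration* is the family $\mathbf n_{\mathcal C}$ of clique tables of a population. The *fiber* of the observations $\mathbf n_{\mathcal D}$ is the set of configurations with those margins. The *initialization problem* is to find an element of the fiber or report that it is empty.

A *move* is a family of integer tables on $\mathcal C$ that agree on the separators $\{0,t\}$ and have zero margins on $\mathcal D$. Its *degree* is the largest sum of the positive entries in any one of its tables. A *Markov basis* is a set of moves whose addition and subtraction connects every fiber without leaving it. Longer steps $\mathbf n\to\mathbf n+\delta\mathbf z$ connect nothing more, because the intermediate multiples of $\mathbf z$ also stay in the fiber.

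The same definitions apply to complete tables, where the degree is the number of individuals replaced. A Markov basis for complete tables projects to one for configurations, with no increase in degree. Our lower bound therefore applies to both.

**Flows.** We call $X_0$ the *color* of an individual. For $t\ge1$, the states of $X_t$ are the nodes of *layer* $t$, and an *arc* $(p,q)$ joins each node $p$ to each node $q$ of the next layer. Tables on $\mathcal C$ assign to each arc $a$ a vector $\mathbf n(a)$ indexed by colors. They agree on separators exactly when inflow equals outflow at every node of layers $2,\dots,T-1$. Write $\mathbf n(p)$ for the vector passing through node $p$.

Theorem 1 of [1] states that non-negative integer tables that agree on the separators of a junction tree are the margins of a population. Configurations are thus exactly the non-negative integer flows. The observations fix the total over colors on each arc, and the vectors $\mathbf n(p)$ in layers $1$ and $T$.

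We call a cycle *small* if every variable has at most five states and $X_0$ and $X_T$ have three.

**Theorem 1.** *Let $N\ge17$ and $k=\lfloor N/17\rfloor$. There is a small cycle on $N$ variables with the following property. For every integer $B\ge 8N2^k$, there are observations with population size $M\le75NB$ such that*

*(i) every observed count is at least $B$, and*

*(ii) one entry of a separator table takes at least two values on the fiber, all of them congruent modulo $2^k$.*

*Every Markov basis for this cycle therefore contains a move of degree at least $2^k$.*

**Theorem 2.** *For small cycles with counts written in binary, deciding whether the fiber is nonempty is NP-complete. It remains so when all observed counts are positive and are the margins of a non-negative real table. Under the exponential time hypothesis, there is an $\varepsilon>0$ such that no algorithm decides this problem in time $N^{O(1)}M^{\varepsilon}$.*

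The exponential time hypothesis [16] states that, for some $\eta>0$, 3-SAT on $\nu$ variables cannot be solved in time $O(2^{\eta\nu})$.

The following upper bounds use standard arguments. They show that the ternary end variables cannot be made binary, and that the growth rates above have the right form.

**Proposition 3.** *Consider a cycle on $N$ variables with at most $L$ states each.*

*(a) If some variable is binary, rotate the cycle to make it $X_0$. Then initialization takes polynomial time, and the moves with entries in $\{0,\pm1\}$ form a Markov basis for configurations.*

*(b) For fixed $L$, there is a Markov basis of degree $2^{O(N)}$, both for configurations and for complete tables.*

*(c) For fixed $L$, initialization takes time $N(M+1)^{O(1)}$.*

## 3 Construction

The construction has three stages. We first place the states at points of a triangle, which determines the colors that can use each arc. We then show that moves are governed by integer charges on the sides of the triangle. Finally, we choose the points so that these charges perform arithmetic.

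### 3.1 Restricting the colors on an arc

The colors are $1,2,3$. Let
$$\Delta=\{(0,u,v):0\le u\le v\le1\}\subset\mathbb R^3 .$$
We abbreviate $(0,u,v)$ to $(u,v)$, but subscripts and inner products always refer to all three coordinates. The *corners* of $\Delta$ are $(0,0)$, $(0,1)$ and $(1,1)$.

A *schedule* is a sequence $W_1,\dots,W_T$ of sets, each containing at most two non-corner points of $\Delta$, with $W_1=W_{T-1}=W_T=\emptyset$. The states of $X_t$ are the three corners together with $W_t$. Every schedule thus defines a small cycle.

An arc $(p,q)$ *admits* color $c$ if
$$q_c-p_c=\max_j\,(q_j-p_j).$$
Every arc admits at least one color, and a *stationary* arc, one with $p=q$, admits all three. Assign each color a source corner $\sigma_c$ and a sink corner $\tau_c$ as follows, where $p=(u,v)$ is any point of $\Delta$.

| $c$ | $\sigma_c$ | $\tau_c$ | $p-\sigma_c$ | $\tau_c-p$ |
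|---|---|---|---|---|
| 1 | $(1,1)$ | $(0,0)$ | $(0,u-1,v-1)$ | $(0,-u,-v)$ |
| 2 | $(0,1)$ | $(1,1)$ | $(0,u,v-1)$ | $(0,1-u,1-v)$ |
| 3 | $(0,0)$ | $(0,1)$ | $(0,u,v)$ | $(0,-u,1-v)$ |

The last two columns show that the arcs $(\sigma_c,p)$ and $(p,\tau_c)$ always admit $c$.

For each arc $a$ and each color $c$ that it admits, define the *route* of $(a,c)$ to be the following individual. It has color $c$, stays at $\sigma_c$ in all layers before $a$, crosses $a$, and stays at $\tau_c$ in all later layers. Every arc of the route admits $c$, and every arc of the route other than $a$ has a corner as an endpoint.

**Lemma 1.** *Let $\mathbf n^\circ$ be the flow of an integer combination of routes, possibly with negative weights. If a configuration $\mathbf n$ has the same observed margins as $\mathbf n^\circ$, then $\mathbf n(a)_c=0$ whenever $a$ does not admit $c$.*

*Proof.* For $a=(p,q)$, let $\ell(a)=\max_j(q_j-p_j)$. Flow conservation gives
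$$\sum_{a=(p,q)}\sum_c \mathbf n(a)_c\,\bigl[\ell(a)-(q_c-p_c)\bigr]
=\sum_a \ell(a)\sum_c\mathbf n(a)_c+\sum_{p\in\text{layer }1}\langle\mathbf n(p),p\rangle-\sum_{q\in\text{layer }T}\langle\mathbf n(q),q\rangle .$$
The same identity holds for $\mathbf n^\circ$, for which the left side is zero. The right side depends only on the observed margins, so the left side is also zero for $\mathbf n$. Each of its terms is non-negative, and the bracket is positive when $a$ does not admit $c$. ∎

Call a move *admissible* if it is supported on admitted colors. By Lemma 1, every element of the fiber has the form $\mathbf n^\circ+\mathbf z$ with $\mathbf z$ admissible.

### 3.2 Reducing moves to charges

The vector that a move places on an arc sums to zero. An admissible move therefore vanishes on arcs that admit only one color. An arc $(p,q)$ admits exactly two colors when $q-p$ is a positive multiple of one of three directions.

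| Direction | Colors admitted | The arc carries a multiple of |
|---|---|---|
| $(1,1)$ | $2,3$ | $\alpha=(0,1,-1)$ |
| $(-1,0)$ | $1,3$ | $\beta=(-1,0,1)$ |
| $(0,-1)$ | $1,2$ | $\gamma=(1,-1,0)$ |

Note that $\alpha+\beta+\gamma=0$, and that any two of these vectors are linearly independent.

For $0<s<1$, name the *side points*
$$P(s)=(0,s),\qquad Q(s)=(1-s,1),\qquad R(s)=(s,s).$$
The *charge* of a vector $f$ is $f_3$ at a point $P(s)$, $-f_2$ at a point $Q(s)$, and $-f_1$ at a point $R(s)$. Among vectors that sum to zero, those of charge zero are the multiples of $\gamma$, $\beta$ and $\alpha$, respectively. These are exactly the vectors that can be carried along the corresponding side.

A *chord* is a maximal directed segment that crosses the interior of $\Delta$ in one of the three directions. No chord contains a corner. The chords, with their effect on a charge $x$, are
$$
\begin{aligned}
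P(s)&\to Q(s), &&\text{carrying } -x\alpha, && x\mapsto x,\\
Q(s)&\to R(1-s), &&\text{carrying } x\gamma, && x\mapsto -x,\\
R(s)&\to P(s), &&\text{carrying } x\beta, && x\mapsto x.
\end{aligned}\tag{1}
$$

A *working arc* is an arc between non-corner nodes that is stationary or runs along a chord in its direction. A *signal* assigns to each working arc an integer vector that sums to zero and is supported on admitted colors. We require that charge be conserved at each side node, and that the whole vector be conserved at each node in the interior of $\Delta$. The *charge of a side node* is the charge of its inflow.

**Lemma 2.** *An admissible move $\mathbf z$ restricts to a signal, in which each side node $p$ has the charge of $\mathbf z(p)$. Conversely, a signal with entries of absolute value at most $H$ extends to an admissible move with entries of absolute value at most $8TH$. The same holds with real entries in place of integers.*

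*Proof.* Suppose an arc at a non-corner node admits at least two colors and is not a working arc. Then it runs along a side, so it has no interior endpoint and carries zero charge. This proves the first claim.

For the converse, consider a side node. Its inflow minus its outflow has charge zero, so this difference can be sent along the side to a corner of the next layer. We send it from $P(s)$ to $(0,0)$, from $Q(s)$ to $(0,1)$, and from $R(s)$ to $(1,1)$. Each corner passes everything it receives along its stationary arc, until layer $T-1$. A layer has at most two side nodes, each with at most four working arcs, so all entries are at most $8TH$ in absolute value.

It remains to cancel the vectors $f,f',f''$ that reach $(0,0),(1,1),(0,1)$ in layer $T-1$. The vector on an arc $(p,q)$ is orthogonal to $q-p$, because it sums to zero and $q-p$ is constant on its support. Hence both $\sum_p\mathbf z(p)$ and $\sum_p\langle\mathbf z(p),p\rangle$ are the same in every layer. They vanish in layer 1, so
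$$f+f'+f''=0,\qquad f''_3=f'_1 .$$
Put $\lambda_1=-f_3$, $\lambda_2=-f'_1$ and $\lambda_3=-f_1$. These equations give
$$f=\lambda_1\alpha-\lambda_3\gamma,\qquad f'=\lambda_2\beta-\lambda_1\alpha,\qquad f''=\lambda_3\gamma-\lambda_2\beta .$$
Send $\lambda_1\alpha$ from $(0,0)$ to $(1,1)$, send $\lambda_2\beta$ from $(1,1)$ to $(0,1)$, and send $\lambda_3\gamma$ from $(0,1)$ to $(0,0)$. Send the three remainders along the stationary arcs. Every node of layer $T$ then receives zero, and the bound on the entries is preserved. ∎

### 3.3 Computing with two points per layer

We build schedules by appending layers. A *lap* follows the five chords
$$P(s)\to Q(s)\to R(1-s)\to P(1-s)\to Q(1-s)\to R(s),$$
and appends one layer for each. By (1), it delivers its charge unchanged.

Table 1 defines six operations. Throughout, $m\ge2$ is an integer and $0<ms\le\frac12$. The notation $P(s){:}\,x$ means that the node $P(s)$ has charge $x$. In EVEN, EXPAND and TEST, the integer $y$ is arbitrary.

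| Operation | Layers appended | Effect |
|---|---|---|
| EVEN | $\{P(\frac12),Q(\frac12)\}$, $\{P(\frac12),R(\frac12)\}$, $\{P(\frac12)\}$. | $\{P(\frac12){:}\,x\}\Rightarrow\{P(\frac12){:}\,x-2y\}$ |
| EXPAND$(m,s)$ | A lap from $P(s)$, also keeping $P(s)$ in each layer. Then, for $r=s,2s,\dots,(m-1)s$, the layers $\{R(s),(s,r+s)\}$ and $\{R(s),P(r+s)\}$. | $\{P(s){:}\,x\}\Rightarrow\{R(s){:}\,x-my,\ P(ms){:}\,y\}$ |
| CONTRACT$(m,s)$ | For $r=ms,(m-1)s,\dots,2s$, the layers $\{P(s),(r-s,r)\}$ and $\{P(s),R(r-s)\}$. Then $\{P(s)\}$. | $\{P(s){:}\,x,\ R(ms){:}\,y\}\Rightarrow\{P(s){:}\,x+my\}$ |
| DOUBLE$(s)$ | A lap from $P(2s)$, then $\{P(s),R(2s)\}$, then CONTRACT$(2,s)$. | $\{P(2s){:}\,y\}\Rightarrow\{P(s){:}\,2y\}$ |
| HALVE$(s)$ | EXPAND$(2,s)$, then $\{P(2s)\}$. | $\{P(s){:}\,2y\}\Rightarrow\{P(2s){:}\,y\}$ |
| TEST$(m,s)$ | EXPAND$(m,s)$, then $\{P(s),P(ms)\}$, then a lap from $P(ms)$ keeping $P(s)$, then CONTRACT$(m,s)$. | $\{P(s){:}\,x\}\Rightarrow\{P(s){:}\,x\}$, and the gate carries $(x-my)\beta$ |

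*Table 1: Operations on schedules. The gate of TEST is the arc from $R(s)$ to $P(s)$ immediately after EXPAND. Its value is $x-my$.*

**Lemma 3.** *The signals on each operation have exactly the effects listed in Table 1. Each effect is attained by a signal whose entries are bounded, in absolute value, by the largest absolute value among the input charges, the output charges and the gate value. The same holds with real entries and real $x,y$.*

*Proof.* Conservation at a side node involves only its charge, so the operations can be analyzed one piece at a time. Between side nodes, the only working arcs are stationary arcs and the chords (1). Stationary working arcs occur only at points $P(\cdot)$ and $R(\cdot)$, where a charge $x$ can be carried by $x\beta$.

In EVEN, the charge $x$ splits arbitrarily into $x-y$, which stays at $P(\frac12)$, and $y$, which moves to $Q(\frac12)$. The second part reaches $R(\frac12)$ as $-y$ and then rejoins the first. The result is $x-2y$.

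In EXPAND we have $s\le\frac14$, so the six points of the lap are distinct. The charge splits arbitrarily at the first step, and the two parts do not interact during the lap. This gives $\{R(s){:}\,x-y,\ P(s){:}\,y\}$.

Now consider a round that starts from $\{R(s){:}\,x',\ P(r){:}\,y\}$. The point $J=(s,r+s)$ is interior. Apart from the stationary arcs at $R(s)$, the working arcs are
$$P(r)\to J,\qquad J\to P(r+s),\qquad J\to R(s).$$
They carry multiples of $\alpha$, $\beta$ and $\gamma$, respectively. The first must carry $-y\alpha$, so conservation at $J$ forces the others to carry $y\beta$ and $y\gamma$. The round ends with $\{R(s){:}\,x'-y,\ P(r+s){:}\,y\}$. After $m-1$ rounds we obtain the stated effect.

In CONTRACT, consider a round that starts from $\{P(s){:}\,x',\ R(r){:}\,y\}$. The point $J=(r-s,r)$ is interior. Apart from the stationary arcs at $P(s)$, the working arcs are
$$R(r)\to J,\qquad P(s)\to J,\qquad J\to R(r-s).$$
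They carry multiples of $\beta$, $\alpha$ and $\gamma$, respectively. The first must carry $y\beta$, which forces the others to carry $y\alpha$ and $-y\gamma$. Since $y\alpha$ has charge $-y$ at $P(s)$, the round ends with $\{P(s){:}\,x'+y,\ R(r-s){:}\,y\}$. After $m-1$ rounds, the chord $R(s)\to P(s)$ adds $y$ once more.

In DOUBLE, the new node $P(s)$ has no incoming working arc, so it enters CONTRACT with charge zero. In HALVE, the last node $R(s)$ has no outgoing working arc, which forces $x-2y=0$.

In TEST, the gate transfers the charge $x-my$ from $R(s)$ to $P(s)$. The following lap does not interact with $P(s)$, because neither $ms$ nor $1-ms$ equals $s$. CONTRACT then restores the charge $x$.

Every vector used above is $\pm\alpha$, $\pm\beta$ or $\pm\gamma$ times a charge that occurs in the operation. Each such charge is $\pm y$ or lies between two of the following: zero, the input and output charges, and the gate value. Where $y$ is not itself an input or output charge, it is the difference of two of these numbers divided by at least two. This gives the bound. No step used integrality. ∎

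For $k\ge1$, let $\mathcal S_k$ be the schedule
$$\emptyset,\ \{P(\tfrac12)\},\ \text{EVEN},\ \text{DOUBLE}(2^{-2}),\dots,\text{DOUBLE}(2^{-k}),\ \text{HALVE}(2^{-k}),\dots,\text{HALVE}(2^{-2}),\ \text{EVEN},\ \emptyset,\ \emptyset .$$
EVEN, DOUBLE and HALVE append 3, 9 and 8 layers, so $\mathcal S_k$ has $17k-7$ layers. Its *middle node* is the node $P(2^{-k})$ at the end of the last DOUBLE, or at the end of the first EVEN if $k=1$.

The first side node of $\mathcal S_k$ has charge zero, so by Lemma 3 the middle node has charge in $2^k\mathbb Z$. Conversely, for every $x\in2^k\mathbb Z$, the halvings leave an even charge at $P(\frac12)$, which the final EVEN can reduce to zero. We conclude:

$(\ast)$ *The charges that signals on $\mathcal S_k$ give to the middle node are exactly the integers $x\in2^k\mathbb Z$. Each is attained with entries of absolute value at most $|x|$.*

## 4 Markov basis (Theorem 1)

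*Proof of Theorem 1.* Append empty sets to $\mathcal S_k$ until it has $T=N-1$ layers. Let $\mathbf n^\circ$ be the configuration formed by $B$ copies of every route, and observe its margins. There are at most $75N$ routes, so $M\le75NB$.

Whenever $a$ admits $c$, we have $\mathbf n^\circ(a)_c\ge B$. Every arc admits some color, so every arc total is at least $B$. For each color $c$, every node in layer 1 has an arc to $\tau_c$ that admits $c$. Likewise, every node in layer $T$ has such an arc from $\sigma_c$. This proves (i).

Let $p^*$ be the middle node, and consider the separator entry $\mathbf n(p^*)_3$. For $\mathbf n$ in the fiber, Lemmas 1 and 2 show that $\mathbf n-\mathbf n^\circ$ restricts to a signal. Its charge at $p^*$ is $\mathbf n(p^*)_3-\mathbf n^\circ(p^*)_3$, which is a multiple of $2^k$ by $(\ast)$.

Conversely, $(\ast)$ and Lemma 2 provide an admissible move $\mathbf z$ with $\mathbf z(p^*)_3=2^k$. Its entries have absolute value at most $8T2^k\le B$, so $\mathbf n^\circ+\mathbf z$ is non-negative and lies in the fiber. This proves (ii).

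Any path in the fiber from $\mathbf n^\circ$ to $\mathbf n^\circ+\mathbf z$ has a step that changes $\mathbf n(p^*)_3$. That step changes it by at least $2^k$, and so has degree at least $2^k$. ∎

Taking $B=8N2^k$ gives $2^k\le M\le600N^22^k$, so the required degree is $\Omega(M/\log^2M)$. Also, whatever the posterior on the fiber, one of the values in (ii) has probability at most $\frac12$. A sampler that starts at this value and uses moves of degree less than $2^k$ remains at total variation distance at least $\frac12$ from the posterior forever.

The bound extends to other collections. Join two variables by an edge when they lie in a common observed set.

**Corollary 4.** *Suppose this graph has a chordless cycle of length $N\ge17$ whose variables each have at least five states. Then every Markov basis for complete tables has degree at least $2^{\lfloor N/17\rfloor}$.*

*Proof.* Place the two populations above on the cycle, leaving any extra states unused and all other variables constant. Each observed set meets the cycle in at most an edge, so the two populations have the same observed margins. Every edge of the cycle is observed, so the congruence in (ii) holds for all populations with these margins. ∎

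## 5 Initialization (Theorem 2)

*Proof of Theorem 2.* A configuration is a certificate of polynomial size, so the problem is in NP. For hardness, we translate a 3-SAT formula on $\nu\ge2$ variables into incongruences, and then enforce each one with a TEST.

Let $b=\lfloor\log_2\nu\rfloor$, and divide the variables into $h=\lceil\nu/b\rceil$ blocks of at most $b$ variables. Let $\pi_1,\dots,\pi_h$ be the first $h$ primes greater than $\nu$. Each is $O(\nu\log\nu)$, so their product $\Pi$ is $2^{O(\nu)}$.

An integer $x$ encodes the assignment in which block $j$ is read from the low bits of $x\bmod\pi_j$. By the Chinese remainder theorem, every assignment is encoded by some $x$. Since $\Pi$ is odd, for any $k$ we may take $x\in2^k\mathbb Z$ with $0\le x<2^k\Pi$.

Whether a clause is satisfied depends only on $x$ modulo a product of at most three of the primes. Forbidding each residue that falsifies a clause gives a polynomially long list of conditions
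$$x\not\equiv\rho_i\pmod{m_i},\qquad 0\le\rho_i<m_i,\quad 3\le m_i\le\nu^{O(1)}.\tag{2}$$
They hold exactly when $x$ encodes a satisfying assignment.

Choose the least $k$ with $2^k\ge2\max_im_i$, and put $H=2^k\Pi$. At the middle node of $\mathcal S_k$, insert TEST$(m_i,2^{-k})$ for each $i$. The resulting schedule has $T=O(k+\sum_i m_i)$ layers.

We now define $\mathbf n^\circ$ by assigning weights to routes. The $i$th gate admits colors 1 and 3. Give its route of color 1 the weight $\rho_i+m_i-1$, and its route of color 3 the weight $-(\rho_i+1)$. Give every other route the weight
$$B=8TH+\sum_i m_i .$$
A gate has no corner endpoint, so only its own two routes use it. Its total is therefore $m_i-2>0$. On every other arc, each admitted color has count at least $B-\sum_im_i=8TH$. As in Section 4, all observed margins of $\mathbf n^\circ$ are positive integers. We take them as the instance. It is constructed in polynomial time and has $M=2^{O(\nu)}$.

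If a move gives the $i$th gate the value $g_i$, then adding it to $\mathbf n^\circ$ places the vector
$$(\rho_i+m_i-1-g_i,\ \ 0,\ \ g_i-\rho_i-1)$$
on that gate. This vector is non-negative exactly when
$$\rho_i+1\le g_i\le\rho_i+m_i-1.\tag{3}$$

Suppose the fiber contains a configuration $\mathbf n$. By Lemmas 1 and 2, $\mathbf n-\mathbf n^\circ$ restricts to a signal. By Lemma 3, all the tests receive the same integer charge $x$, and $g_i\equiv x\pmod{m_i}$. Then (3) implies (2), so the formula is satisfiable.

Conversely, suppose the formula is satisfiable. Choose $x\in2^k\mathbb Z$ with $0\le x<H$ that satisfies (2). For each $i$ there is an integer $y_i$ such that $g_i=x-m_iy_i$ satisfies (3), and $0<g_i<2m_i\le H$. By Lemma 3 and $(\ast)$, these values are attained by a signal with entries of absolute value at most $H$. Lemma 2 extends it to an admissible move $\mathbf z$. The flow $\mathbf n^\circ+\mathbf z$ is non-negative on the gates by (3), and on all other arcs by the choice of $B$. It therefore lies in the fiber.

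To see that every instance is feasible over the reals, take $x=0$ and $y_i=-(\rho_i+1)/m_i$. The same argument produces a non-negative real flow with the observed margins. Decomposing each color into paths gives a non-negative real table.

Finally, an algorithm with running time $N^{O(1)}M^\varepsilon$ would solve 3-SAT in time $\nu^{O(1)}2^{O(\varepsilon\nu)}$. For small enough $\varepsilon$, this contradicts the exponential time hypothesis. ∎

## 6 Upper bounds (Proposition 3)

*Proof of Proposition 3.* For (a), first check that adjacent observed tables agree on their common variable, since otherwise the fiber is empty. The counts of color 1 must form an integer flow with prescribed supplies in layer 1 and demands in layer $T$, with the arc totals as capacities. Any such flow determines valid counts for color 2 by subtraction. Initialization is thus a maximum flow problem.

The difference of two such flows is a circulation, and hence a sum of unit cycle flows that agree with it in sign. Adding these one at a time respects all capacities. The corresponding moves have entries in $\{0,\pm1\}$.

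For (b), the moves are the integer kernel of a matrix with $d\le L^3N$ columns. Each column has three nonzero entries, all $\pm1$: one for the total of its arc and one for each endpoint. By Hadamard's inequality, all minors have absolute value at most $K=3^{d/2}$. By Cramer's rule, each kernel vector of minimal support can be scaled to an integer vector with entries of absolute value at most $K$.

Any move is a non-negative combination of at most $d$ such vectors that agree with it in sign. Separating the integer parts of the coefficients writes it as a sum of moves that agree with it in sign and have entries of absolute value at most $dK$. When the original move joins two elements of a fiber, adding these summands in any order keeps all counts non-negative. Moves of this size therefore form a Markov basis for configurations.

To apply such a move to a population, select at most $d^2K$ individuals whose clique tables cover its negative entries. Adding the move to their clique tables gives a non-negative flow, which is realized by an equal number of replacement individuals. Populations with the same configuration are connected by degree-two moves, by Dobra's theorem [3] for the decomposable collection $\mathcal C$. This gives degree $2^{O(N)}$ for complete tables as well.

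For (c), each clique has at most $(M+1)^{L^3}$ tables with total $M$. Discard those that disagree with the observations. Dynamic programming along the junction tree then finds a sequence that agrees on the separators, if one exists. ∎
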